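# AN EXACT SMALL-STORAGE ALGORITHM FOR NESTED, BLOCK-STRUCTURED CONVEX QUADRATIC PROGRAMS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We give a deterministic algorithm that exactly solves rational convex quadratic programs whose blocks are linked by both coupling variables and coupling constraints, at any number of nested levels. The block structure is part of the input, the input is read-only, and the output is write-only. Suppose there are $h$ levels, each group at level $j$ has at most $w_j$ variables and constraints, and the input has $N$ bits. The algorithm uses
$$2^{O(h)}\,w_1w_2\cdots w_h\,\log N$$
bits of working storage and time $N^{2^{O(h)}}$. It needs no assumption on conditioning, degeneracy or strict convexity.

In particular, a problem with $k$ coupling variables and constraints and any number of blocks of size $b$ is solved in polynomial time with $O(kb\log N)$ bits. A problem given with an elimination tree of bounded depth is solved in logarithmic space. We also show that a polynomial saving in the product (for fixed $h$, in polynomial time), or a subexponential dependence on $h$, would give general small-space simulations of Turing machines that are not known to exist.

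**AMS (MOS) Subject Classifications:** 90C20, 90C06, 90C33, 68Q25.

**Key words:** Quadratic programs, decomposition, storage requirements, treedepth, logarithmic space.

## SIGNIFICANCE AND EXPLANATION

Planning models often consist of many units tied together by a few shared resources and a few shared decisions. Each unit may again have this form. One of the original reasons for decomposing such a model was that it did not fit in memory.

We ask how much memory is needed if the data may be read repeatedly. For a fixed number of levels, we show that the product of the group sizes at the successive levels is enough, up to a logarithmic factor, and that the running time remains polynomial. The number of units and the length of the coefficients enter only through the logarithm. The result is theoretical, and the polynomial has high degree.

## 1. Introduction

We study the problem
$$\min\ \langle c,x\rangle+\tfrac12\langle x,Cx\rangle\quad\text{subject to}\quad Ax=a,\quad x\ge0, \tag{1.1}$$
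where the data are rational and $C$ is symmetric and positive semidefinite. Linear programs are included.

The *graph* of (1.1) has one vertex for each variable and each constraint. A constraint is joined to the variables that occur in it. Two variables are joined if the corresponding entry of $C$ is nonzero.

A *block tree* is a partition of the vertices into nonempty *bags*, placed at the nodes of a rooted tree. Every edge must lie within one bag, or join a bag to the bag of an ancestor. The root is at level 1, there are $h$ levels, and the bags at level $j$ have at most $w_j$ vertices. We put $W:=w_1w_2\cdots w_h$.

The problem of [Ha, 1981] is the case $h=2$. The root holds the $k$ coupling variables and constraints, and each leaf holds the at most $b$ variables and constraints of one block. When all bags are single vertices, a block tree is an elimination tree. The least possible $h$ is then, to within one, the *treedepth* of the graph.

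We write $N$ for the number of bits in the input, including a block tree. Storage is counted in bits, excluding the read-only input and the write-only output. Rational numbers are printed as fractions, not necessarily in lowest terms.

Our main result, Theorem 4.1, solves (1.1) exactly in storage $2^{O(h)}W\log N$ and time $N^{2^{O(h)}}$. Theorem 4.2 gives conditional lower bounds for the factor $W$ and for the exponential dependence on $h$.

The difficulty is that the available storage may not hold even one coupling variable. Consider the constraints $a_ix_i=y$ for $i=1,\dots,p$, together with $\sum_i x_i=1$, where the $a_i$ are distinct primes. Here $k=b=2$, but the exact value of $y$ has at least $p$ bits. We therefore never store the coupling variables accurately. We store rough values on a small subtree, together with a list of equations. Accurate enough values are recovered from these in $h-1$ stages, each of which uses the previous one to set up its equations.

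Storage was the main advantage reported for the decomposition method of [Ha, 1981]. The count given there grows with the sum of the squares of the block sizes.

The closest recent work we know is [Liu, Nguyen and Yang, 2025], which solves linear systems in nearly linear space. It also solves polynomially conditioned linear programs approximately, in storage proportional to the number of variables times a logarithm involving the accuracy and the inner and outer radii. We share with that work the use of modular determinants and floating-point output. The streaming method of [Liu, Song, Zhang, Zhang and Zhou, 2020] solves general linear programs approximately in storage quadratic in the smaller dimension.

Algorithms for linear programs of small treedepth or treewidth have mainly addressed time ([Cslovjecsek et al., 2021], [Dong, Lee and Ye, 2021]). The logarithmic-space theorems of [Elberfeld, Jakoby and Tantau, 2010] concern problems expressible in monadic second-order logic. We have not found the bounds of Theorem 4.1 in the literature.

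Section 2 reviews a path-following procedure. Section 3 describes the method and proves that it is correct. Section 4 gives the implementation, the storage requirements and the lower bounds.

## 2. A path-following procedure

The ideas in this section are standard ([Kojima, Mizuno and Yoshise, 1989], [Cottle, Pang and Stone, 1992]). We prove the estimates in the form we need.

The optimality conditions of (1.1) form the linear complementarity problem
$$x\ge0,\qquad s=Mx+q\ge0,\qquad\langle x,s\rangle=0, \tag{2.1}$$
where $x$ now includes the multipliers and
$$M=\begin{pmatrix}C&-A^T&A^T\\A&0&0\\-A&0&0\end{pmatrix},\qquad q=\begin{pmatrix}c\\-a\\a\end{pmatrix}.$$
Put the two copies of each constraint in the same bag. This at most doubles each $w_j$, and it gives a block tree for the nonzero pattern of $M$.

From now on we treat (2.1) for any $n\times n$ matrix $M$ with a block tree and with $\langle x,Mx\rangle\ge0$ for all $x$. Positive definiteness will likewise not imply symmetry. We may assume $n\ge2$. Since the bags are nonempty, $h\le n$.

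If $M$ is positive definite, then (2.1) has a unique solution. Moreover, for each $\mu>0$ there is a unique positive pair $z=(x,s)$ with
$$s=Mx+q,\qquad x_ls_l=\mu\quad\text{for all } l$$
(see the references above). We call this pair the *center* of $(M,q,\mu)$. Positive vectors are compared in the metric
$$d(z,z'):=\max_l|\ln(z_l/z'_l)|.$$

Given any positive pair $\bar z=(\bar x,\bar s)$, the *Newton point* $\hat z=(\hat x,\hat s)$ at $\bar z$ is defined by
$$\hat s=M\hat x+q,\qquad\frac{\hat x_l}{\bar x_l}+\frac{\hat s_l}{\bar s_l}=1+\frac{\mu}{\bar x_l\bar s_l}. \tag{2.2}$$
This is a linear system with the positive definite matrix $M+\operatorname{diag}(\bar s_l/\bar x_l)$. Its solution is affine in $q$. We do not require $\bar s=M\bar x+q$.

In the next two lemmas, $M$ is positive definite and $z$ is the center of $(M,q,\mu)$.

**Lemma 2.1.** *Let $z'$ be positive, with $s'=Mx'+q$ and $|x'_ls'_l/\mu-1|\le\delta\le1/(8n)$ for all $l$. Then $d(z',z)\le8n\delta$.*

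*Proof.* Put $u_l=x'_l/x_l$ and $v_l=s'_l/s_l$. Since $\langle x'-x,s'-s\rangle\ge0$,
$$0\le\sum_l(u_l-1)(v_l-1)=\sum_l\Big[(1-\sqrt{u_lv_l})^2-(\sqrt{u_l}-\sqrt{v_l})^2\Big].$$
Hence $|\sqrt{u_l}-\sqrt{v_l}|\le\sqrt n\,\delta$. The geometric mean of $\sqrt{u_l}$ and $\sqrt{v_l}$ is within $\delta$ of 1. So both numbers are within $2n\delta\le1/4$ of 1, and the claim follows on taking logarithms. ∎

**Lemma 2.2.** *Let $\hat z$ be the Newton point at $\bar z$, and let $\delta\le1/(100n)$.*

*(a) If $d(\bar z,z)\le\delta$, then $\hat z$ is positive and $d(\hat z,z)\le32n\delta^2$.*

*(b) If $|\bar x_l\bar s_l/\mu-1|\le\delta$ and $|\hat x_l/\bar x_l-1|\le\delta$ for all $l$, then $d(\bar z,z)\le54n\delta$.*

*Proof.* (a) Put
$$\alpha_l=\frac{x_l}{\bar x_l}-1,\quad\beta_l=\frac{s_l}{\bar s_l}-1,\quad\alpha'_l=\frac{\hat x_l-x_l}{\bar x_l},\quad\beta'_l=\frac{\hat s_l-s_l}{\bar s_l}.$$
Then $|\alpha_l|,|\beta_l|\le2\delta$, and (2.2) gives $\alpha'_l+\beta'_l=\alpha_l\beta_l$. Also $\sum_l\bar x_l\bar s_l\,\alpha'_l\beta'_l\ge0$, and $\bar x_l\bar s_l/\mu\in[\frac12,2]$. Therefore
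$$\sum_l(\alpha_l'^2+\beta_l'^2)\le4\sum_l(\alpha_l\beta_l)^2\le64n\delta^4.$$
Each component of $\hat z$ thus has relative error at most $16\sqrt n\,\delta^2$, which proves (a).

(b) Equation (2.2) gives $|\hat s_l/\bar s_l-1|\le3\delta$. So $\hat z$ is positive, $d(\hat z,\bar z)\le6\delta$, and $|\hat x_l\hat s_l/\mu-1|\le6\delta$. Apply Lemma 2.1 to $\hat z$. ∎

We fix the working accuracy
$$\eta:=2^{-\lceil c_0h^2\log_2n\rceil},$$
where $c_0$ is a sufficiently large absolute constant. The implied constants in our error estimates do not depend on $c_0$. Subproblems use the $n$ and $\eta$ of the original problem. This is legitimate because the estimates remain true when $n$ is only an upper bound on the dimension.

Suppose that $M$ is positive definite and that all numerators and denominators in $(M,q,\mu)$ have at most $\Lambda$ bits. For a suitable integer constant $c_1$, the number $\Gamma:=2^{n^{c_1}\Lambda}$ satisfies
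$$\|M\|,\ \|q\|,\ \mu,\ 1/\mu,\ n/\eta\ \le\Gamma,\qquad\langle x,Mx\rangle\ge\|x\|^2/\Gamma.$$
The last bound follows by clearing denominators in the symmetric part of $M$, whose determinant then becomes a positive integer.

We follow the centers $z_i$ of the problems $(M+t_iI,q,\nu_i)$, starting from $t_0=\nu_0=\Gamma^4$. While $t_i>0$, we keep $\nu_i$ fixed and put
$$t_{i+1}=\max\Big\{0,\ t_i-\eta\Big(t_i+\frac1{2\Gamma}\Big)\Big\}.$$
After that we keep $t_i=0$ and put $\nu_{i+1}=\max\{\mu,(1-\eta)\nu_i\}$. The pair $(0,\mu)$ is reached in $O(\eta^{-1}\log\Gamma)$ steps. Let $e$ denote the vector of ones.

**Lemma 2.3.** *We have $d((e,\Gamma^4e),z_0)=O(n\eta)$ and $d(z_i,z_{i+1})=O(n^2\eta)$. All components of all $z_i$ lie between $\Gamma^{-O(1)}$ and $\Gamma^{O(1)}$.*

*Proof.* For the first claim, apply Lemma 2.1 to $(e,\Gamma^4e+Me+q)$.

Write $z_i=(x,s)$. Using $\langle x,s\rangle=n\nu_i$ and $\Gamma\|x\|\le\|x\|^2/(2\Gamma)+\Gamma^3/2$, we get
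$$\Big(t_i+\frac1{2\Gamma}\Big)\|x\|^2\le n\nu_i+\frac{\Gamma^3}2\le2n\Gamma^4.$$
This bounds $x$, and hence $s$, from above. The equations $x_ls_l=\nu_i\ge1/\Gamma$ bound them from below.

When $t_i$ changes, the pair $(x,\ s-(t_i-t_{i+1})x)$ satisfies the new linear equations. By the displayed bound, its second half differs from $s$ by relative amounts at most $2n\eta$. Lemma 2.1 applies. When $\nu_i$ changes, Lemma 2.1 applies directly to $z_i$. ∎

## 3. A method of solution for the problem (1.1)

The method has three parts. SOLVE obtains an exact solution from one approximate center. CENTER computes that center. ENCODE and DECODE keep the iterates of CENTER in a short form, and they call CENTER on subtrees. We describe the three parts first and justify them afterwards.

**SOLVE.** Scale $M$ and $q$ by a common factor so that they are integral. For $B\subseteq\{1,\dots,n\}$ and $t>0$, let $(x^B(t),s^B(t))$ be the solution of
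$$s=(M+tI)x+q,\qquad s_l=0\ \ (l\in B),\qquad x_l=0\ \ (l\notin B).$$
Put $\Delta_B(t):=\det(M_{BB}+tI)>0$. By Cramer's rule, $\Delta_B$, $\Delta_Bx^B_l$ and $\Delta_Bs^B_l$ are integer polynomials in $t$ of degree at most $n$.

Take $H=2^{N^{O(1)}}$, at least $\|M\|+1$, and large enough to bound the sum of the absolute values of the coefficients of each of these polynomials. Put
$$\varepsilon=\frac1{4H},\qquad\gamma=\frac{\varepsilon^n}{2H},\qquad\mu=\frac{\varepsilon\gamma^2}{16nH^2}.$$

1. Compute $\tilde z$ by calling CENTER on $(M+\varepsilon I,q,\mu)$. Put $B=\{l:\tilde x_l>\tilde s_l\}$.
2. Find the least integer $r\ge0$ with $\Delta_B(\varepsilon)\varepsilon^{-r}\ge\frac12$.
3. Let $D$ and $p_l$ be the integers nearest to $\Delta_B(\varepsilon)\varepsilon^{-r}$ and $\Delta_B(\varepsilon)x^B_l(\varepsilon)\varepsilon^{-r}$.
4. If $x=(p_l/D)_l$ solves (2.1), print it. Otherwise report that there is no solution.

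**CENTER.** The input is $(M,q,\mu)$ with $M$ positive definite, a block tree, and a bit bound $\Lambda$. The output is to be a vector of floating-point numbers within distance $\eta$ of the center. Our floating-point numbers have $\log_2(1/\eta)+3$ significant binary digits, so rounding changes a vector by at most $\eta/2$ in the metric $d$.

The procedure follows the problems $(M+t_iI,q,\nu_i)$ of Section 2. Let $\tilde z_0$ be the rounded Newton point of problem $0$ at $(e,\Gamma^4e)$. Between iterations we keep only $i$ and the *code* of $\tilde z_i$, defined below.

An iteration decodes the code and takes the Newton point of problem $i+1$ at the decoded vector. It rounds this point to obtain $\tilde z_{i+1}$, and then encodes $\tilde z_{i+1}$. The last $\tilde z_i$ is printed instead of being encoded.

**ENCODE and DECODE.** Write $(M,q,\mu)$ for the current problem on the path and $z^*$ for its center. We are given a floating-point vector $\tilde z$ with $d(\tilde z,z^*)\le\eta$.

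For a node $v$, let $J_v$ be its bag, $I_v$ the union of the bags in its subtree, and $P_v$ the union of the bags of its proper ancestors. Let $U_j$ be the union of all bags at levels less than $j$.

Put $z^{(h+1)}:=\tilde z$. For $j=h,h-1,\dots,2$, *stage $j$* computes $z^{(j)}$ from $\bar z:=z^{(j+1)}$ in three steps.

*Step 1: linearize.* For a node $u$ at level $j$ and a vector $\xi\in\mathbb R^{U_j}$, consider the subproblem
$$\big(M_{I_uI_u},\ \ q_{I_u}+M_{I_uP_u}\xi_{P_u},\ \ \mu\big). \tag{3.1}$$
When $\xi=x^*_{U_j}$, its center is the restriction of $z^*$ to $I_u$. Let $\hat x_l(\xi)$, for $l\in I_u$, be the $x$-components of its Newton point at the restriction of $\bar z$. Define affine functions of $\xi$ by
$$\varphi_l(\xi):=\frac{\hat x_l(\xi)}{\bar x_l}-1\quad(l\notin U_j),\qquad\varphi_l(\xi):=\frac{\xi_l}{\bar x_l}-1\quad(l\in U_j). \tag{3.2}$$

*Step 2: choose anchors.* Visit the nodes at levels $j-1,j-2,\dots,1$, in that order. When $v$ is visited, the current functions $\varphi_l$, $l\in I_v$, involve only the coordinates in $P_v\cup J_v$. Let $\nabla_v\varphi_l$ be the vector of coefficients of $\xi_{J_v}$. The vectors with $l\in J_v$ form a basis of $\mathbb R^{J_v}$.

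Choose a set $S_j(v)\subseteq I_v$ of $|J_v|$ indices, called *anchors*, such that
$$\nabla_v\varphi_l=\sum_{m\in S_j(v)}c_{lm}\nabla_v\varphi_m\quad\text{with }|c_{lm}|\le2,\qquad\text{for all }l\in I_v. \tag{3.3}$$
A basis of maximum determinant shows that such a set exists. It is a barycentric spanner in the sense of [Awerbuch and Kleinberg, 2008].

Solve the equations $\varphi_m=0$, $m\in S_j(v)$, in the form $\xi_{J_v}=g_v(\xi_{P_v})$. Substitute this expression into all $\varphi_l$ with $l\in I_v$. Equivalently, make the simultaneous replacements
$$\varphi_l\ \leftarrow\ \varphi_l-\sum_{m\in S_j(v)}c_{lm}\varphi_m. \tag{3.4}$$

*Step 3: solve the subtrees.* Starting at the root, compute the vector $\xi^{(j)}$ that satisfies all the equations $\xi_{J_v}=g_v(\xi_{P_v})$. For each $u$ at level $j$, define $z^{(j)}$ on $I_u$ as the output of CENTER on (3.1) with $\xi=\xi^{(j)}$. On $U_j$, put $z^{(j)}:=\tilde z$.

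ENCODE runs all the stages and then keeps a small part of what it has found. For an index $m$, let $v_j(m)$ be the node containing $m$ if that node has level at most $j$, and its ancestor at level $j$ otherwise.

Let $T_1$ consist of the root. For $j=2,\dots,h$, let $T_j$ be the smallest set of nodes such that

* $T_j$ contains $T_{j-1}$ and is closed under taking ancestors;
* if $v\in T_j$ has level less than $j$ and $m\in S_j(v)$, then $v_j(m)\in T_j$.

The *code* consists of the sets $T_j$, the anchors $S_j(v)$ for the nodes $v\in T_j$ of level less than $j$, and the components of $\tilde z$ in the bags of $T_h$. DECODE returns $z^{(2)}$. When $h=1$ there are no stages, and the code is $\tilde z$ itself.

Ties are always broken by least index. Recursive calls receive a bit bound that is a fixed function of $\Lambda$, specified in Section 4. The output of CENTER therefore depends only on the values of its data, the tree and the bit bound, and not on how the fractions are written.

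We now justify the method. The first lemma assumes that the recursive calls to CENTER are correct, and Theorem 3.1 removes this assumption by induction.

**Lemma 3.1.** *For every $j$, $d(z^{(j)},z^*)\le n^{O(h^2)}\eta$.*

*Proof.* Suppose $d(\bar z,z^*)\le\delta$ at the start of stage $j$, where $\eta\le\delta\le n^{O(h^2)}\eta$. By the choice of $c_0$, all the uses of Lemma 2.2 below are within its range.

Lemma 2.2(a), applied to (3.1) with $\xi=x^*_{U_j}$, shows that the original functions (3.2) satisfy
$$|\varphi_l(x^*_{U_j})|\le4\delta\quad\text{for all }l.$$
Processing one level by (3.4) multiplies the largest of these absolute values by at most $2n+1$. It does not change the values at $\xi^{(j)}$, because the anchor functions vanish there.

After the root has been processed, every function is constant, so its values at $\xi^{(j)}$ and $x^*_{U_j}$ agree. Hence the original functions satisfy
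$$|\varphi_l(\xi^{(j)})|\le\delta':=4(2n+1)^h\delta.$$
We also have $|\bar x_l\bar s_l/\mu-1|\le4\delta\le\delta'$. By Lemma 2.2(b), the center of (3.1) at $\xi^{(j)}$ is within $54n\delta'$ of $\bar z$ on $I_u$. Therefore
$$d(z^{(j)},z^*)\le\delta+54n\delta'+\eta\le n^{O(h)}\delta.$$
There are fewer than $h$ stages, and the lemma follows. ∎

**Lemma 3.2.** *The vector $z^{(2)}$ can be computed from the code and the problem data by repeating a part of each stage.*

*Proof.* We show, for $j=h,h-1,\dots,1$, that we can obtain $z^{(j+1)}$ on $I_u$ for every $u\in T_j$ at level $j$. For $j=1$ this is the lemma. For $j=h$ the nodes in question are leaves, and the required numbers are in the code.

Assume the claim for some $j\ge2$. Let $v\in T_j$ have level less than $j$, and let $m\in S_j(v)$. We can compute the original function $\varphi_m$:

* If $m\in U_j$, we need only $\bar x_m=\tilde x_m$, which is in the code.
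* Otherwise we need $z^{(j+1)}$ on $I_u$, where $u=v_j(m)\in T_j$. This is available by hypothesis.

The changes made to $\varphi_m$ before $v$ is visited are substitutions of maps $g_{v'}$. Each such node $v'$ lies strictly below $v$ on the path to $v_j(m)$, so it belongs to $T_j$. Working upward, we can therefore compute $g_v$ for every $v\in T_j$ of level less than $j$. Working downward, we obtain $\xi^{(j)}$ on the bags of these nodes.

Now let $u'\in T_{j-1}$ have level $j-1$. For *every* child $u$ of $u'$, we know $\xi^{(j)}$ on $P_u$. Calling CENTER on (3.1) reproduces $z^{(j)}$ on $I_u$. On $J_{u'}$ we have $z^{(j)}=\tilde z$, which is in the code. This proves the claim for $j-1$. ∎

**Lemma 3.3.** *The bags of $T_h$ contain at most $h\,8^hW$ indices.*

*Proof.* A *move with label $j$* starts at a node $v$ of level less than $j$ and selects an anchor $m\in S_j(v)$. It ends at a node strictly below $v$ on the path to $v_j(m)$.

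Let $R_j$ be the set of nodes reached from the root by sequences of moves whose labels are nondecreasing and at most $j$. The empty sequence is allowed. The set $R_j$ contains $R_{j-1}$. It is closed under taking ancestors, since a sequence can be cut short. It also satisfies the anchor condition defining $T_j$, since a move with label $j$ can be appended. Thus $T_j\subseteq R_j$.

A sequence ending at level $i$ is determined by three choices:

* the set of levels at which its moves start, in at most $2^h$ ways;
* the nondecreasing sequence of labels, in at most $4^h$ ways;
* one anchor for each move, in at most $w_1\cdots w_{i-1}$ ways.

The nodes of $T_h$ at level $i$ therefore contain at most $8^hw_1\cdots w_i\le8^hW$ indices. Sum over $i$. ∎

**Theorem 3.1.** *CENTER returns a vector within distance $\eta$ of the center. SOLVE finds a solution of (2.1) whenever one exists.*

*Proof.* For CENTER we use induction on the number of levels, and within it induction on $i$.

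Lemmas 2.3 and 2.2(a) give $d(\tilde z_0,z_0)\le\eta$. Suppose $d(\tilde z_i,z_i)\le\eta$. By Lemmas 3.1, 3.2 and 2.3, the decoded vector is within $n^{O(h^2)}\eta$ of $z_{i+1}$. By Lemma 2.2(a), the Newton point is within $n^{O(h^2)}\eta^2$ of $z_{i+1}$. This is at most $\eta/2$ when $c_0$ is large enough. After rounding, $d(\tilde z_{i+1},z_{i+1})\le\eta$.

For SOLVE, let $P$ be one of the polynomials used to define $H$. Suppose $P$ is divisible by $t^\rho$, and let $\pi$ be the coefficient of $t^\rho$. Then
$$|P(t)t^{-\rho}-\pi|\le H\varepsilon=\tfrac14\qquad(0<t\le\varepsilon). \tag{3.5}$$
Taking the lowest nonzero term shows that a nonzero $P$ has constant sign on $(0,\varepsilon]$ and satisfies $|P(\varepsilon)|\ge\varepsilon^n/2$.

Let $(x^\varepsilon,s^\varepsilon)$ solve (2.1) with $M+\varepsilon I$ in place of $M$. It is the pair $(x^{B_0}(\varepsilon),s^{B_0}(\varepsilon))$, where $B_0$ is the support of $x^\varepsilon$. So its nonzero components are at least $\gamma$. The center $(x,s)$ of $(M+\varepsilon I,q,\mu)$ satisfies
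$$\varepsilon\|x-x^\varepsilon\|^2\le\langle x-x^\varepsilon,s-s^\varepsilon\rangle\le n\mu.$$
Hence $\|x-x^\varepsilon\|\le\gamma/(4H)$ and $\|s-s^\varepsilon\|\le\gamma/4$.

It follows that $B$ contains the support of $x^\varepsilon$ and is disjoint from the support of $s^\varepsilon$. Thus $(x^\varepsilon,s^\varepsilon)=(x^B(\varepsilon),s^B(\varepsilon))$. Since signs are constant on $(0,\varepsilon]$, the pair $(x^B(t),s^B(t))$ solves the problem with matrix $M+tI$ for every $t$ in that interval.

Suppose (2.1) has a solution $(x^\circ,s^\circ)$. Then
$$0\ge\langle x^B(t)-x^\circ,\ s^B(t)-s^\circ\rangle\ge t\,\langle x^B(t)-x^\circ,\ x^B(t)\rangle,$$
so $\|x^B(t)\|\le\|x^\circ\|$. The rational function $x^B(t)$ therefore has a limit as $t\downarrow0$, and the limit solves (2.1).

By (3.5), $Dt^r$ is the lowest term of $\Delta_B$. Because $x^B(t)$ is bounded, each $\Delta_Bx^B_l$ is divisible by $t^r$. By (3.5) again, its coefficient of $t^r$ is $p_l$. The limit is thus $(p_l/D)_l$, as required. ∎

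## 4. Implementation and storage requirements

Long intermediate results are never stored. Whenever one of their bits is needed, it is recomputed. We use the following four operations, with polynomial time understood to have an absolute exponent. In their descriptions, $K$ is the length of the input to the operation.

**(i) Arithmetic.** Sums and products of lists of binary integers, integer quotients, and conversion from residues modulo small primes to binary can all be computed in $O(\log K)$ storage ([Chiu, Davida and Litow, 2001], [Hesse, Allender and Barrington, 2002]). This covers arithmetic with unreduced fractions, comparisons, rounding, and the computation of $(t_i,\nu_i)$ from $i$.

**(ii) Determinants.** The determinant of a rational $w\times w$ matrix $F$ can be computed in polynomial time and $O(w\log K)$ storage.

To do this, clear denominators and work modulo polynomially many primes greater than $w$, each of $O(\log K)$ bits. For each prime, compute the traces of $F,F^2,\dots,F^w$ by repeatedly multiplying unit vectors by $F$. Only $O(w)$ residues are held at a time. Newton's identities give the determinant modulo that prime, and (i) converts the residues to binary. Cramer's rule then solves linear systems within the same bounds.

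**(iii) Anchors.** To obtain (3.3), start with $S_j(v)=J_v$. While some $|c_{lm}|>2$, replace $m$ by $l$. Each exchange more than doubles the absolute value of the determinant of the chosen vectors. All nonzero determinants lie between $2^{-K^{O(1)}}$ and $2^{K^{O(1)}}$ in absolute value, so there are polynomially many exchanges. Only the $|J_v|$ chosen indices are retained, and the $c_{lm}$ are computed by (ii).

**(iv) Structured linear systems.** Consider a positive definite matrix with a block tree. Eliminate all bags at level $h$, then all bags at level $h-1$, and so on, and finally substitute back. Schur complements remain positive definite. New nonzero entries occur only among ancestors of an eliminated bag, so the block tree is preserved.

Thus $O(h)$ rounds of (i) and (ii) solve the system. They also give its determinant, as the product of the determinants of the pivot blocks. Each round multiplies the length of the numbers by at most $n^{O(1)}$.

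**Theorem 4.1.** *There is a deterministic algorithm that takes a rational convex quadratic program (1.1) with a block tree, and either prints an exact optimal primal and dual solution or correctly reports infeasibility or unboundedness. It uses*
$$2^{O(h)}\,w_1w_2\cdots w_h\,\log N$$
*bits of working storage and time $N^{2^{O(h)}}$, with absolute implied constants. The same bounds hold for solving (2.1), or reporting that it has no solution, when $M$ is any rational positive semidefinite matrix given with a block tree.*

*Proof.* Theorem 3.1 gives correctness for (2.1). For (1.1), doubling the bags costs a factor of at most $2^h$ in $W$. If the optimality conditions have no solution, we run the algorithm again with zero objective to test feasibility. A feasible convex quadratic program without an optimal solution is unbounded ([Cottle, Pang and Stone, 1992]). It remains to bound the resources.

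*Length of the numbers.* Consider a call of CENTER with bit bound $\Lambda$. It has $n^{O(h^2)}\Lambda$ iterations, and the numbers $t_i,\nu_i$ have $n^{O(h^2)}\Lambda$ bits.

By Lemmas 2.3 and 3.1, every floating-point number in $\tilde z_i$ or $z^{(j)}$ lies between $\Gamma^{-O(1)}$ and $\Gamma^{O(1)}$. Written as a fraction, it has $n^{O(1)}\Lambda$ bits. In particular, lengths do not accumulate from one stage or iteration to the next.

Within a stage there are $O(h)$ rounds of elimination and substitution, each multiplying lengths by at most $n^{O(1)}$. We may therefore pass the bound $n^{c_2h^2}\Lambda$ to every recursive call, for an absolute constant $c_2$.

The first call has $\Lambda=N^{O(1)}$, and the recursion has depth at most $h$. Hence all intermediate strings and all iteration counts are bounded by a number
$$\bar N=N^{O(h^3)}.$$

*Length of a code.* A floating-point number in mantissa and exponent form takes $O(\log\bar N)$ bits, as does an index. The code has $O(h)$ such items for each index in the bags of $T_h$. By Lemma 3.3 its length is $O(\sigma)$, where
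$$\sigma:=h^2\,8^h\,W\log\bar N.$$
The same bound holds for all subtrees. Given the list of all anchors, the sets $T_j$ can be built in polynomial time by adding nodes one at a time, within storage $O(\sigma)$.

*Recomputation.* Fix a large absolute constant $c_3$. Say that a procedure has *order $R$* if it uses time at most $\bar N^{c_3R}$ and storage at most $c_3R\sigma$. There are two rules.

* Composing procedures of orders $R_1$ and $R_2$ gives order at most $R_1+R_2+1$. The first is rerun whenever the second needs an input bit, so the times multiply and the storage requirements add.
* Repeating a procedure of order $R$ at most $\bar N$ times gives order at most $R+1$, provided only $O(\sigma)$ bits are kept between repetitions. This includes running it on all nodes of a level and concatenating the outputs.

Operations (i)–(iii) have order $O(1)$, and (iv) has order $O(h)$.

Let $R(t)$ be the largest order of CENTER on trees with at most $t$ levels. On a tree with $t$ levels, stage $j$ has order $O(t)+R(t-j+1)$. This holds both in ENCODE and, by Lemma 3.2, in DECODE.

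An iteration of CENTER composes DECODE, a Newton step, rounding and ENCODE. Only a counter and the old and new codes are kept between iterations. Therefore
$$R(t)\le O(t^2)+2\sum_{t'<t}R(t'),$$
which gives $R(h)=O(3^h)$.

SOLVE adds order $O(h)$. Its system with matrix $M_{BB}+\varepsilon I$ is handled by (iv), after the rows and columns outside $B$ are replaced by those of the identity.

The total storage is $O(3^h\sigma)=2^{O(h)}W\log N$. The total time is $\bar N^{O(3^h)}=N^{2^{O(h)}}$. ∎

The main special cases are listed in Table 4.1.

| Structure supplied | Storage (bits) | Time |
|---|---|---|
| $k$ coupling variables and constraints, blocks of size $b$ | $O(kb\log N)$ | polynomial, with exponent independent of $k$ and $b$ |
| Fixed number $h$ of levels | $O(w_1\cdots w_h\log N)$ | polynomial, with exponent independent of the $w_j$ |
| Elimination tree of depth $h$ | $2^{O(h)}\log N$ | $N^{2^{O(h)}}$ |
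| Elimination tree of bounded depth | $O(\log N)$ | polynomial |

**Table 4.1.** Requirements for an exact solution.

One might expect decomposition to need only the sum of the $w_j$, since it treats one subproblem at a time. The next theorem shows what such an improvement would imply.

A linear program is a *staircase* of width $\kappa$ if its variables and constraints are divided into consecutive periods of at most $\kappa$ vertices, with edges only within a period or between adjacent periods. The proof below uses the stack encoding of [Siegelmann and Sontag, 1995]. Part (a) refines the P-hardness of linear programming ([Dobkin, Lipton and Reiss, 1979]).

**Theorem 4.2.**

*(a) For some constant $\kappa$, it is P-hard under logarithmic-space reductions to decide whether a specified variable is positive in the unique optimal solution of a staircase linear program of width $\kappa$. The coefficients may be restricted to a fixed finite set.*

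*(b) Fix $h$, positive rationals $\alpha_1,\dots,\alpha_h$ with sum 1, and $0<\delta<1$. Suppose a polynomial-time algorithm solves, for every $V$, the linear programs given with an $h$-level block tree with $w_j=\lceil V^{\alpha_j}\rceil$, in storage $V^{1-\delta}(\log N)^{O(1)}$. Then every language decidable in linear time on a multitape Turing machine is decidable simultaneously in polynomial time and storage $\ell^{1-\delta}(\log\ell)^{O(1)}$, on words of length $\ell$.*

*(c) Suppose linear programs given with an elimination tree of depth $h$ can be solved in storage $2^{o(h)}(\log N)^{O(1)}$, with no restriction on time. Then every language in P is decidable in storage $O(\ell^\epsilon)$ for every $\epsilon>0$.*

*Proof.* Fix a multitape Turing machine running in time $T\ge\ell$. With a constant-factor slowdown, we may replace its tapes by a fixed number of binary stacks, each padded below with zeros.

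Represent a stack with bits $\beta_1,\beta_2,\dots$, read from the top, by
$$y=\sum_i(2\beta_i+1)4^{-i}\in[\tfrac13,1].$$
Write $(\cdot)_+=\max\{0,\cdot\}$. The following formulas are valid:

* The top bit is $\beta=(4y-2)_+-(4y-3)_+$.
* Popping gives $4y-2\beta-1$, and pushing a bit $\beta'$ gives $(y+2\beta'+1)/4$.
* The conjunction of $r$ bits is $(\text{their sum}-r+1)_+$.
* The product of $y\in[0,1]$ and a bit $\beta'$ is $(y+\beta'-1)_+$.

Represent the control state by indicator bits. One step of the machine forms an indicator for each combination of state and top bits. It then sums the corresponding new states and stack contents, each multiplied by its indicator.

A step therefore consists of a constant number of assignments
$$v_i=(f_i(v_1,\dots,v_{i-1}))_+,$$
where $f_i$ is affine and involves only the current and preceding steps. The input word is loaded by $\ell$ preliminary pushes. All coefficients belong to a fixed finite set, and the last value $v_m$ can be taken to indicate acceptance.

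Consider the linear program
$$\min\ \sum_{i=1}^m\theta^iy_i\quad\text{subject to}\quad y_i\ge f_i(y),\quad y_i\ge0. \tag{4.1}$$
Here $G$ bounds the absolute values of the coefficients of the $f_i$, and the constant $\theta\in(0,1)$ satisfies $G\theta/(1-\theta)\le\frac13$.

The vector $v$ is feasible. For any feasible $y$, put
$$d_i=y_i-v_i,\qquad e_i=y_i-(f_i(y))_+\ge0,\qquad X=\sum_i\theta^i|d_i|.$$
Since $|d_i-e_i|\le G\sum_{i'<i}|d_{i'}|$, we have $\sum_i\theta^i|d_i-e_i|\le X/3$. Hence $\sum_i\theta^ie_i\ge2X/3$, and so $\sum_i\theta^id_i\ge X/3$. Thus $v$ is the unique optimal solution of (4.1).

To keep the coefficients in a finite set, introduce $u_i=y_i+\theta u_{i+1}$ with $u_{m+1}=0$, and minimize $u_1$. Add slack variables. The result is a staircase of constant width $\kappa$ with $O(T)$ periods, and it can be constructed in storage $O(\log T)$. Taking a machine for a P-complete language proves (a).

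Next let $b_j=\lfloor w_j/\kappa\rfloor\ge1$. A staircase with $\prod_j(b_j+1)-1$ periods has a block tree with the given $w_j$. To construct it, put $b_1$ equally spaced periods in the root and treat the $b_1+1$ remaining intervals recursively. Idle steps can be added to make the number of periods exactly right.

Since $\prod_j(b_j+1)\ge W/\kappa^h$, for fixed $h$ we may take $V=O(T)$. With $T=O(\ell)$, composing the construction with the assumed algorithm proves (b).

Finally take all $b_j=1$, and replace each bag by a path of single vertices. This gives an elimination tree of depth $O(\log T)$. For $T=\ell^{O(1)}$, the storage assumed in (c) is $\ell^{o(1)}$, which proves (c). ∎

These lower bounds are conditional. As far as we know, neither conclusion in (b) or (c) has been proved or refuted. The time restriction in (b) matters: [Williams, 2025] simulates time $T$ in storage $O(\sqrt{T\log T})$, but that simulation does not run in polynomial time. Part (a) shows that the last line of Table 4.1 cannot be extended from bounded treedepth to staircases of bounded width unless all of P is in logarithmic space.

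We have made no computational tests, and the recomputation makes the exponent of the running time large even for $h=2$. We do not know whether the storage bound of Theorem 4.1 can be attained in polynomial time with an exponent independent of $h$.

## References

Awerbuch, B. and Kleinberg, R. (2008), "Online linear optimization and adaptive routing," J. Comput. System Sci., Vol. 74, pp. 97–114.

Chiu, A., Davida, G. and Litow, B. (2001), "Division in logspace-uniform NC¹," RAIRO Theor. Inform. Appl., Vol. 35, pp. 259–275.

Cottle, R. W., Pang, J.-S. and Stone, R. E. (1992), *The Linear Complementarity Problem*, Academic Press.

Cslovjecsek, J., Eisenbrand, F., Hunkenschröder, C., Rohwedder, L. and Weismantel, R. (2021), "Block-structured integer and linear programming in strongly polynomial and near linear time," Proc. SODA; arXiv:2002.07745.

Dobkin, D., Lipton, R. J. and Reiss, S. (1979), "Linear programming is log-space hard for P," Inform. Process. Lett., Vol. 8, pp. 96–97.

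Dong, S., Lee, Y. T. and Ye, G. (2021), "A nearly-linear time algorithm for linear programs with small treewidth: a multiscale representation of robust central path," Proc. STOC; arXiv:2011.05365.

Elberfeld, M., Jakoby, A. and Tantau, T. (2010), "Logspace versions of the theorems of Bodlaender and Courcelle," Proc. FOCS.

Ha, C. D. (1981), "An algorithm for structured, large-scale quadratic programming problems," Math. Research Center, Univ. Wisconsin-Madison, Tech. Summary Rep. #2276.

Hesse, W., Allender, E. and Barrington, D. A. M. (2002), "Uniform constant-depth threshold circuits for division and iterated multiplication," J. Comput. System Sci., Vol. 65, pp. 695–716.

Kojima, M., Mizuno, S. and Yoshise, A. (1989), "A polynomial-time algorithm for a class of linear complementarity problems," Math. Programming, Vol. 44, pp. 1–26.

Liu, S. C., Song, Z., Zhang, H., Zhang, L. and Zhou, T. (2020), "Space-efficient interior point method, with applications to linear programming and maximum weight bipartite matching," arXiv:2009.06106.

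Liu, Y., Nguyen, H.-A. and Yang, J. (2025), "Numerical linear algebra in linear space," arXiv:2507.02433.

Siegelmann, H. T. and Sontag, E. D. (1995), "On the computational power of neural nets," J. Comput. System Sci., Vol. 50, pp. 132–150.

Williams, R. R. (2025), "Simulating time with square-root space," Proc. STOC.
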